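# Sharp Lipschitz Constants for the Selective Scan: The Step Floor Costs a Square-Root Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

LipMamba bounds the sequence-level Euclidean Lipschitz constant of a spectrally constrained Mamba scan by a quantity of order $\Delta_{\min}^{-2}$, where $\Delta_{\min}$ is the floor on the step size. We determine the worst-case constant of the same model class up to absolute factors. We prove: (i) an explicit upper bound, valid for all budgets, widths and sequence lengths, which stays finite without a floor; (ii) a matching lower bound under mild conditions on the budgets; and (iii) lower bounds for cascades, which show that the product rule is optimal up to a constant per block when the output gain is large and the step projection is bounded. For a bounded step projection, the constant at width $D$ has order $\lambda_{\min}^{-1}\sqrt{\min\{D,\log(\Delta_{\max}/\Delta_{\min})\}}$, where $\lambda_{\min}$ is the smallest decay rate. At LipMamba's published budgets, the certified block constant falls from $1.1\times10^8$ to $140$, and no bound for the class can be below $60$. The results concern the worst case over admissible weights, and we report no experiments.

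## 1 Introduction

Selective state-space models (SSMs) compute their step size from the input (Gu & Dao, 2024). A perturbation therefore changes both what is written to the state and how fast it is forgotten. Theorem 3 of LipMamba (Anonymous, 2026) controls these effects under spectral constraints and a two-sided step clamp. Its proof combines the largest possible write with the slowest possible decay, and does so twice. The resulting constant diverges quadratically as the floor tends to zero, and no lower bound accompanies it.

We show that two other mechanisms determine the constant. A single channel can write a perturbation quickly and then hold it for a long time. Channels with different timescales can also be filled one after another, so that many are full at once. Only the second mechanism diverges as the floor is removed, and only at unbounded width.

**Contributions and their scope.**

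- **A width-independent state bound** (Lemma 1) of order $\sqrt{\log(1/\Delta_{\min})}$, replacing order $1/\Delta_{\min}$.
- **The sharp Lipschitz constant** (Theorem 2). The upper bound adds no assumption to LipMamba's. The lower bound matches it jointly in width, floor, decay rate and all four spectral budgets.
- **Lower bounds at every depth** (Theorem 3). At the published budgets, the worst constant of $Q$ blocks lies between $20^Q$ and $140^Q$. These constraints alone therefore cannot give a depth-independent certificate.

## 2 Related Work

**Sensitivity of selective SSMs.** Qi et al. (2024) study error growth under input-dependent discretisation, and Zubić & Scaramuzza (2025) give conditions for input-to-state stability. Pethick (2026, Theorem B.10) proves a length-independent Lipschitz bound for gated SSMs. Like LipMamba, it uses a gate cap $\rho<1$ and a state bound proportional to $1/(1-\rho)$.

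**Bounds without a floor.** Horbatko (2026, Lemma 4.4) bounds the state of a Mamba channel through its convex update. The closest work is Humphries & Midgley (2026). They measure step perturbations logarithmically, use that the logarithm of softplus is 1-Lipschitz, and obtain a nearly tight, floor-free bound for one scalar cell. From it they derive block certificates in the supremum norm. We use both the logarithmic measure and the telescoping argument of these works. A direct conversion of supremum-norm bounds to the sequence-level Euclidean norm loses factors growing with length and width. Our bound has no length factor and has the optimal width dependence.

**Lipschitz architectures and certification.** Massai et al. (2025) and Yoshino et al. (2026) design other SSM parameterisations with prescribed gains. Xie & Alanwar (2026) certify given networks over unbounded contexts by interval propagation. Upper and lower Lipschitz bounds for attention are due to Kim et al. (2021) and Castin et al. (2024).

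## 3 Preliminaries and Threat Model

A block maps tokens $x_1,\dots,x_T\in\mathbb R^D$ to outputs through states $h_t\in\mathbb R^{D\times N}$, starting from $h_0=0$:

$$
\begin{aligned}
&z_t=W_\Delta x_t,\qquad \Delta_t^d=g(b_d+z_t^d),\qquad B_t=W_Bx_t,\qquad C_t=W_Cx_t,\\
&h_t^{dn}=e^{-\lambda_{dn}\Delta_t^d}h_{t-1}^{dn}+\Delta_t^dB_t^nx_t^d,\qquad y_t=h_tC_t,\qquad f(x)_t=W_{\rm out}\,\mathrm{SiLU}(y_t).
\end{aligned}\tag{1}
$$

**Dimensions and norms.** Here $W_B,W_C\in\mathbb R^{N\times D}$ and $W_\Delta,W_{\rm out}\in\mathbb R^{D\times D}$. We use the Euclidean norm for vectors, the spectral norm for weights and the Frobenius norm for states. For sequences, $\|x\|^2=\sum_t\|x_t\|^2$. The Lipschitz constant of SiLU is $L_{\rm SiLU}<1.1$. We write $\asymp$ for equality up to positive absolute factors and $\mathbf e_i$ for basis vectors.

**Threat model.** The adversary may move every token within the ball of radius $X$. The perturbation is measured in the sequence norm.

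**Problem.** Fix $D$, $N$ and the budgets below. Determine $L^\star$, the supremum of the Lipschitz constant of $f$ on this domain over all admissible weights and all lengths $T$. Define $L_Q^\star$ likewise for cascades of $Q$ blocks, each preceded by the tokenwise Euclidean projection $\Pi$ onto the ball.

## 4 The Constrained Parameterisation

We keep LipMamba's clamp, but allow a zero floor:

$$
g(z)=\Delta_{\min}+w\tanh\big(\mathrm{softplus}(z)/w\big),\qquad w=\Delta_{\max}-\Delta_{\min}>0,\qquad \Delta_{\min}\ge0. \tag{2}
$$

**Assumption 1 (Admissible blocks).** *Tokens satisfy $\|x_t\|\le X$. The weights satisfy $\|W_\bullet\|\le s_\bullet$ for $\bullet\in\{B,C,\Delta,\mathrm{out}\}$, where $X,s_B,s_C,s_{\rm out}>0$. The rates satisfy $0<\lambda_{\min}\le\lambda_{dn}\le\lambda_{\max}$. The biases are arbitrary.*

**Derived constants.** Put $\lambda=\lambda_{\min}$ and

$$
\kappa=\frac{\Delta_{\max}}{\Delta_{\min}},\qquad r=s_\Delta X,\qquad E=\min\{e^r,\sqrt\kappa\},\qquad M=\frac1\lambda+\Delta_{\max},\qquad G=s_{\rm out}s_Bs_CX^2,
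$$

$$
\Psi=\min\Big\{D,\ \ E^2\Big(1+\frac1e\log\frac{\kappa}{E^2}\Big),\ \ 2+(e^r+r^2)\lceil2\log_2\kappa\rceil\Big\}. \tag{3}
$$

When $\Delta_{\min}=0$, we set $\kappa=\infty$ and $\Psi=D$.

**The earlier bound.** For $\Delta_{\min}>0$, Anonymous (2026) proves

$$
L^\star\le s_{\rm out}L_{\rm SiLU}\,s_C\Big(\frac{X\gamma}{1-\rho}+H\Big),
$$

where $\rho=e^{-\lambda\Delta_{\min}}$, $H=s_B\Delta_{\max}X^2/(1-\rho)$ and $\gamma=2s_B\Delta_{\max}X+s_\Delta(\lambda_{\max}H+s_BX^2)$.

## 5 Theoretical Properties

Assumption 1 is in force throughout. The next assumption is used only for sharpness. It holds for every clamp range reported for LipMamba.

**Assumption 2 (Step range).** *$\kappa\ge2$ and $\Delta_{\max}\le\min\{2,1/\lambda\}$.*

**Lemma 1 (State bound).** *Every row of $h_t$ has norm at most $s_BX^2M$, and $\|h_t\|\le s_BX^2M\sqrt\Psi$.*

The proof (Section A) groups past tokens by their age. Tokens of comparable age can fill only $O(e^r)$ channels, and only $O(\log\kappa)$ age groups matter.

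**Theorem 2 (Sharp Lipschitz constant of the selective scan).**

*(i) For all budgets,*

$$
L^\star\le L_{\rm block}:=L_{\rm SiLU}\,G\,M\Big[(1+r)\big(E+E^{-1}\big)+\sqrt\Psi\Big]. \tag{4}
$$

*(ii) Let Assumption 2 hold and put $K=\min\{D,E\log\kappa\}$. If $\lambda_{\max}\ge2\lambda$ and $N\ge K$, then*

$$
L^\star\ \asymp\ L_{\rm block}\ \asymp\ \frac G\lambda\Big[(1+r)E+\sqrt K\Big]. \tag{5}
$$

*(iii) Under Assumption 2, for every $N\ge1$ and $\lambda_{\max}\ge\lambda$, the lower bound on $L^\star$ by the right side of (5) holds with $K/(1+r)$ in place of $K$. In particular, whenever $r\le1$,*

$$
L^\star\ \asymp\ L_{\rm block}\ \asymp\ \frac G\lambda\sqrt{\min\{D,\log\kappa\}}. \tag{6}
$$

The upper bound (Section B) dominates each linearised cell by a time-varying averaging filter and bounds its gain by an energy inequality. The lower bounds (Section C) realise the two mechanisms described in Section 1.

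*Remark 1 (The role of the floor).* Anonymous (2026) presents $\Delta_{\min}>0$ as the condition for a bounded state. At fixed width, neither the state bound nor the Lipschitz bound requires it. With $\Delta_{\min}=0$, (6) gives $L^\star\asymp G\sqrt D/\lambda$. A floor is needed for uniformity in the width, and then enters through $\sqrt{\log\kappa}$. The bound (4) does not involve $\lambda_{\max}$.

*Remark 2 (Unclamped Mamba).* Lemma 1 and (4) use only that $g$ is positive and smooth, that $|g'|\le g$, and that the attainable steps lie in $[\Delta_{\min},\Delta_{\max}]$. They therefore hold for $g=\mathrm{softplus}$, with $\Delta_{\min}=\min_dg(b_d-r)$ and $\Delta_{\max}=\max_dg(b_d+r)$.

**Theorem 3 (Cascades).** *For every $Q\ge1$, $L_Q^\star\le L_{\rm block}^Q$. Conversely:*

*(i) If $s_Bs_CX^3\ge3\lambda$, then $L^\star\ge3G/\lambda$. If also $G\ge2\lambda$ and $D\ge2$, then $L_Q^\star\ge(G/\lambda)^Q$.*

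*(ii) Suppose Assumption 2 holds, $\lambda_{\max}\ge2\lambda$, $D\ge5$, $N\ge2$ and $G\Delta_{\max}\ge84$. Then, for an absolute $c>0$,*

$$
L_Q^\star\ge\Big(c\,\frac G\lambda\sqrt{\min\{D,N,\log\kappa\}}\Big)^Q .
$$

*If moreover $r\le1$ and $N\ge\min\{D,\log\kappa\}$, then $(L_Q^\star)^{1/Q}\asymp L_{\rm block}$, uniformly in $Q$.*

The proof (Section D) builds blocks that reproduce a carrier signal while amplifying a perturbation of it.

*Remark 3 (Local bounds).* Each cascade lower bound is witnessed by a derivative at one input. It therefore also bounds the local Lipschitz constant on every ball around that input. The depth-independent local bound left open by Anonymous (2026) cannot hold uniformly over admissible weights and inputs.

## 6 Values at the Published Budgets

LipMamba uses $s_B=s_C=s_{\rm out}=X=1$, $s_\Delta=0.5$, $\Delta_{\min}=10^{-3}$, $\Delta_{\max}=0.5$, $\lambda_{\min}=0.05$ and $\lambda_{\max}=1$. Thus $M=20.5$, $E=\sqrt e$ and $\Psi\le e-1+\log500<7.933$. The bracket in (4) is below $6.2$.

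**Table 1:** Worst-case bounds for every $D\ge2$ and $N\ge1$. The last column comes from Section D.

| Quantity | Anonymous (2026) | Our upper bound | Our lower bound |
|---|---|---|---|
| State norm | $10^4$ | $58$ | $20$ |
| Lipschitz constant, one block | $1.1\times10^8$ | $140$ | $60$ |
| Lipschitz constant, 24 blocks | $10^{193}$ | $10^{52}$ | $10^{31}$ |

With the floor removed entirely, (4) is still below $10^3$ at $D=1536$.

## 7 Discussion and Limitations

**Model class.** As in LipMamba's theorem, a block consists of the scan, SiLU and the output projection. Convolutions, multiplicative gates, normalisation and residual connections are not included.

**Sharpness.** The absolute factors in (5) are not optimised. At the published budgets, the gap for one block is a factor below $2.4$. Theorem 3(ii) requires a larger gain than LipMamba uses, whereas Theorem 3(i) covers its budgets. A particular trained network may be much less sensitive than the worst member of its class.

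## 8 Conclusion

The Euclidean sensitivity of the selective scan is governed by the variation of the step within a channel and by the number of timescales across channels. Accounting for these separately gives matching bounds and replaces a quadratic dependence on the inverse floor by a square-root logarithm. Useful certificates at depth will need different budgets or information about the trained weights.

## A Proof of Lemma 1

**Normalisation.** Replace $x,W_B,W_C,W_\Delta$ by $x/X,\ W_B/s_B,\ W_C/s_C,\ XW_\Delta$. This divides the state by $s_BX^2$ and the Lipschitz constant of $x\mapsto y$ by $s_Bs_CX^2$. In Sections A–C we therefore take $X=s_B=s_C=1$ and $\|W_\Delta\|\le r$.

Let $L_{\rm scan}^\star$ be the worst-case constant of the normalised map $x\mapsto y$. In terms of the original budgets,

$$
\tfrac12G\,L_{\rm scan}^\star\le L^\star\le L_{\rm SiLU}\,G\,L_{\rm scan}^\star. \tag{7}
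$$

The upper bound follows by composition. For the lower bound, take $W_{\rm out}=s_{\rm out}I$. Since $\mathrm{SiLU}(y)-\mathrm{SiLU}(-y)=y$, the blocks with readouts $W_C$ and $-W_C$ differ by $s_{\rm out}y$. One of them has at least half the Lipschitz constant of that difference.

**The step map.** Put $v=\mathrm{softplus}(z)/w$, and let $\sigma$ be the logistic function. Since $\sigma(z)\le\mathrm{softplus}(z)$ and $v\,\mathrm{sech}^2v\le\tanh v$,

$$
0<g'(z)=\sigma(z)\,\mathrm{sech}^2v\le w\tanh v\le g(z). \tag{8}
$$

Thus $\log g$ is 1-Lipschitz. As $|z_t^d|\le r$, any two steps of one channel have ratio at most $\min\{e^{2r},\kappa\}=E^2$.

**Proof of Lemma 1.** Fix $t$. For ages $0\le j<t$, define

$$
\omega_j^d=\Delta_{t-j}^d\exp\Big(-\lambda\sum_{i=0}^{j-1}\Delta_{t-i}^d\Big).
$$

The inequality $e^{-q}\le1/(1+q)$ gives

$$
\Delta\le M(1-e^{-\lambda\Delta})\qquad(0<\Delta\le\Delta_{\max}). \tag{9}
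$$

Hence $\sum_j\omega_j^d\le M$ by telescoping. Unrolling (1) gives $\|h_t^d\|\le\sum_j\omega_j^d|x_{t-j}^d|\le M$, which is the row bound. By Cauchy–Schwarz,

$$
\|h_t\|^2\le MS,\qquad S:=\sum_{j,d}\omega_j^d\,(x_{t-j}^d)^2 .
$$

We bound $S/M$ by each entry of (3). The bound $S\le DM$ is immediate. For the other two, assume $\kappa<\infty$. Since $\|x_{t-j}\|\le1$, any set of channels contributes to $S$ at age $j$ at most its largest weight $\omega_j^d$.

*Second entry.* Put $R=E^2$, $\theta_0=\Delta_{\min}$ and $\theta_1=\Delta_{\max}/R\ge\theta_0$. The steps of a channel all lie in $[\theta,R\theta]$ for some $\theta\in[\theta_0,\theta_1]$: take the smaller of $\theta_1$ and its smallest step. Therefore

$$
\omega_j^d\le\psi(j),\qquad \psi(s):=R\max_{\theta_0\le\theta\le\theta_1}\theta e^{-\lambda s\theta}.
$$

The maximiser is $1/(\lambda s)$ clipped to $[\theta_0,\theta_1]$. Splitting the integral at $1/(\lambda\theta_1)$ and $1/(\lambda\theta_0)$ gives

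$$
\int_0^\infty\psi=\frac R\lambda\Big[\Big(1-\frac1e\Big)+\frac1e\log\frac{\theta_1}{\theta_0}+\frac1e\Big].
$$

Since $\psi$ decreases from $\psi(0)=\Delta_{\max}$, we obtain

$$
S\le\Delta_{\max}+\int_0^\infty\psi\le MR\Big(1+\frac1e\log\frac\kappa R\Big).
$$

*Third entry.* Put $J_0=\lceil1/(\lambda\Delta_{\max})\rceil$ and $k=\lceil2\log_2\kappa\rceil$. Ages below $J_0$ contribute at most $J_0\Delta_{\max}\le M$. Since $\lambda\Delta_{\min}2^kJ_0\ge\kappa$, (9) shows that ages at least $2^kJ_0$ contribute at most

$$
\frac{\Delta_{\max}e^{-\kappa}}{1-e^{-\lambda\Delta_{\min}}}\le M\kappa e^{-\kappa}\le M .
$$

The remaining ages lie in $k$ intervals $[J,2J)$, where $J=2^iJ_0$ and $0\le i<k$. Fix one with $J<t$, and set

$$
\zeta_d=\frac1J\sum_{j=0}^{J-1}|z_{t-j}^d| .
$$

The triangle inequality gives $\|\zeta\|\le r$. So at most $r^2$ channels have $\zeta_d>1$, and together they contribute at most $r^2M$.

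For any other channel, put $\delta_d=g(b_d)$. By (8) and Jensen's inequality, $\sum_{j<J}\Delta_{t-j}^d\ge J\delta_de^{-\zeta_d}\ge J\delta_d/e$. Hence, for $j\ge J$,

$$
\omega_j^d\le e^r\delta_d\exp(-\lambda J\delta_d/e)\le\frac{e^r}{\lambda J}.
$$

These channels contribute at most $e^r/\lambda\le e^rM$ over the interval. Summing all contributions gives $S\le M\big(2+(e^r+r^2)k\big)$. □

## B Proof of Theorem 2(i)

The next lemma combines a standard dissipation argument with the quadratic inequality used in the classical proof of Kantorovich's inequality.

**Lemma 4 (Filter gain).** *Let $q_1,\dots,q_T>0$ satisfy $\max_tq_t\le E^2\min_tq_t$. If $\nu_0=0$ and $(1+q_t)\nu_t=\nu_{t-1}+q_tv_t$, then $\|\nu\|\le\frac12(E+E^{-1})\|v\|$.*

**Proof.** The recurrence gives

$$
q_t\nu_t(v_t-\nu_t)=\nu_t(\nu_t-\nu_{t-1})\ge\tfrac12(\nu_t^2-\nu_{t-1}^2).
$$

Put $p_t=q_t/(E\min_sq_s)\in[E^{-1},E]$. Summing over $t$ yields $\sum p_t\nu_t^2\le\sum p_t\nu_tv_t$.

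Let $\Gamma=\frac12(E+E^{-1})$. The inequality $(E-p_t)(p_t-E^{-1})\ge0$ reads $1+p_t^2\le2\Gamma p_t$. Therefore

$$
\sum(1+p_t^2)\nu_t^2\le2\Gamma\sum p_t\nu_tv_t\le\sum p_t^2\nu_t^2+\Gamma^2\sum v_t^2 .
$$

Cancelling $\sum p_t^2\nu_t^2$ proves the claim. □

**Proof of Theorem 2(i).** The scan is smooth and its domain is convex, so it suffices to bound derivatives. Let a dot denote the derivative in a direction $\xi$.

Fix a cell $(d,n)$ and suppress its indices. Write $\mu=\lambda_{dn}$, $q_t=\mu\Delta_t$ and $u_t=B_t^nx_t^d$. Then

$$
\dot h_t=e^{-q_t}\dot h_{t-1}+\Delta_t\dot u_t+\dot\Delta_tu_t-\mu\dot\Delta_te^{-q_t}h_{t-1}.
$$

By (8), $|\dot\Delta_t|\le\Delta_t|\dot z_t|$. Also $(1+q_t)e^{-q_t}\le1$ and $(1+q_t)\Delta_t=q_t(\mu^{-1}+\Delta_t)\le Mq_t$. Consequently

$$
(1+q_t)|\dot h_t|\le|\dot h_{t-1}|+q_tv_t,\qquad v_t:=M|\dot u_t|+M|\dot z_t||u_t|+|\dot z_t||h_{t-1}|.
$$

By induction, $|\dot h_t|\le\nu_t$, where $\nu$ is the sequence of Lemma 4 driven by $v$. The lemma applies because the steps of a channel have ratio at most $E^2$. Squaring and summing over cells gives $\|\dot h\|\le\frac12(E+E^{-1})\|v\|$.

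Now regard $u_t=x_tB_t^\top$ and $v_t$ as $D\times N$ matrices with the Frobenius norm. We have $\|\dot u_t\|\le2\|\xi_t\|$ and $\|\dot z_t\|\le r\|\xi_t\|$. The rows of $u_t$ have norm at most $1$, and those of $h_{t-1}$ have norm at most $M$. Hence $\|v_t\|\le2M(1+r)\|\xi_t\|$, and

$$
\|\dot h\|\le M(1+r)(E+E^{-1})\|\xi\| .
$$

Finally, $\dot y_t=\dot h_tC_t+h_tW_C\xi_t$. Lemma 1 gives $\|\dot y\|\le\|\dot h\|+M\sqrt\Psi\,\|\xi\|$, and (7) yields (4). □

## C Proofs of Theorem 2(ii) and (iii)

Assumption 2 holds in this section. In all constructions, here and in Section D, unspecified matrix entries, biases and tokens are zero, and unspecified rates equal $\lambda$.

**Size of the upper bound.** We have $M\le2/\lambda$. If $E=\sqrt\kappa$, the second entry of (3) gives $\Psi\le E^2$. Otherwise $E=e^r\ge r^2$, and the first and third entries give $\Psi\le12K$. Thus $L_{\rm block}$ is at most an absolute multiple of the right side of (5). It remains to bound $L_{\rm scan}^\star$ from below and apply (7).

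**The exponential range of the clamp.** We have $\Delta_{\max}/2\le w\le2$. If $e^z\le w$, concavity gives $\frac{\log3}2e^z\le\mathrm{softplus}(z)\le e^z$. Then $v=\mathrm{softplus}(z)/w\le1$, so $v\tanh1\le\tanh v\le v$ and $\mathrm{sech}^2v\ge\mathrm{sech}^21$. Also $\sigma(z)\ge e^z/3$. It follows that

$$
e^z/3\le g(z)\le\Delta_{\min}+e^z,\qquad g'(z)\ge e^z/8\qquad(e^z\le w). \tag{10}
$$

**Writing and holding in one cell.** Set $W_B=W_C=\mathbf e_1\mathbf e_1^\top$, $W_\Delta=r\mathbf e_1\mathbf e_1^\top$ and $b_1=\log w-r$. The tokens $\mathbf e_1$ and $-\mathbf e_1$ produce the steps $\Delta=g(\log w)$ and $\delta=g(\log w-2r)$. By (10),

$$
\Delta\ge w/3,\qquad \delta\le w(2/\kappa+e^{-2r})\le3w/E^2,\qquad g'(\log w)\ge w/8\ge\Delta/16 .
$$

Put $\ell=\lceil1/(\lambda\Delta)\rceil$ and $\ell'=\lceil1/(\lambda\delta)\rceil$. Both $\ell\lambda\Delta$ and $\ell'\lambda\delta$ lie in $[1,2]$, so $\ell'/\ell\ge E^2/18$.

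Feed $\ell$ copies of $\alpha\mathbf e_1$, followed by $\ell'$ copies of $-\mathbf e_1$. After the first phase,

$$
h_\ell^{11}=\alpha^2F\big(g(b_1+r\alpha)\big),\qquad F(s)=\frac{s}{1-e^{-\lambda s}}\,(1-e^{-\ell\lambda s}).
$$

The first factor of $F$ is increasing and at least $1/\lambda$. Thus $F(\Delta)\ge1/(2\lambda)$ and $F'(\Delta)\ge\ell e^{-\ell\lambda\Delta}\ge e^{-2}/(\lambda\Delta)$. Differentiating from the left at $\alpha=1$ gives

$$
\partial_\alpha h_\ell^{11}=2F(\Delta)+r\,g'(\log w)F'(\Delta)\ge\frac{1+r}{16e^2\lambda}.
$$

During the next $\ell'$ steps, $y_t^1=-h_t^{11}$, and this derivative retains at least a fraction $e^{-2}$ of its size. The derivative of the input has norm $\sqrt\ell$. Therefore

$$
L_{\rm scan}^\star\ge\frac{1+r}{16e^4\lambda}\sqrt{\frac{\ell'}{\ell}}\ge\frac{(1+r)E}{16e^4\sqrt{18}\,\lambda}. \tag{11}
$$

**Filling many channels.** The second construction uses the following schedule.

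**Lemma 5 (Schedule).** *Let $\varrho\ge0$ and $P=e^\varrho$. Let $m\ge1$ be an integer with $P(1+1/P)^{m-1}\le\kappa-1$. There are a length $T$, disjoint intervals $I_1,\dots,I_m\subset\{1,\dots,T-1\}$ and biases $b_1,\dots,b_m$ with the following property. If $\Delta_t^d=g(b_d+\varrho)$ on $I_d$ and $\Delta_t^d=g(b_d)$ elsewhere, then*

$$
\phi_d(\mu):=\sum_{k\in I_d}\Delta_k^d\exp\Big(-\mu\sum_{t=k+1}^T\Delta_t^d\Big)
$$

*satisfies $\phi_d(\lambda)\ge\phi_d(\lambda)-\phi_d(2\lambda)\ge c_1/\lambda$, where $c_1=e^{-6}/12$.*

**Proof.** Put $\tau_d=(1+1/P)^{d-1}/(\lambda w)\ge1$. Place $I_m,\dots,I_1$ consecutively in that order, with $|I_d|=\lceil\tau_d\rceil$, and append $\lceil P\tau_1\rceil$ further positions. Since $P\tau_1+\sum_{i<d}\tau_i=P\tau_d$, the number of positions after $I_d$ lies in $[P\tau_d,2P\tau_d]$.

Choose $e^{b_d}=1/(\lambda P\tau_d)$. The hypothesis gives $\Delta_{\min}\le e^{b_d}\le e^{b_d+\varrho}\le w$. By (10), both $\lambda P\tau_d\,g(b_d)$ and $\lambda\tau_d\,g(b_d+\varrho)$ lie in $[1/3,2]$.

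For $k\in I_d$, let $s=\lambda\sum_{t>k}\Delta_t^d$. Positions after $I_d$ contribute between $1/3$ and $4$ to $s$, and positions within $I_d$ contribute at most $2$. Hence $s\in[1/3,6]$ and $e^{-s}-e^{-2s}\ge e^{-6}/4$. The claim follows because $\sum_{k\in I_d}\Delta_k^d\ge1/(3\lambda)$. □

If $\log\kappa\le8E$, then $\sqrt K\le\sqrt8\,E$, and (11) proves both lower bounds. Assume from now on that $\log\kappa>8E$.

Then $E=e^r$, and Lemma 5 applies whenever $P\le E$ and $1\le m\le\frac12P\log\kappa$. This is immediate for $\kappa=\infty$. For finite $\kappa$, the inequality $\log\kappa\le\sqrt\kappa$ gives $E<\sqrt\kappa/8$, and so $P(1+1/P)^{m-1}\le P\sqrt\kappa\le\kappa/8\le\kappa-1$.

Both constructions below have $x_T=0$, $W_\Delta=rI$ and $W_C=v\mathbf e_1^\top$ for a unit vector $v$. Replacing $x_T$ by $\epsilon\mathbf e_1$ gives $\partial_\epsilon y_T|_{\epsilon=0}=h_Tv$. Hence

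$$
L_{\rm scan}^\star\ge\|h_Tv\|. \tag{12}
$$

**Proof of (ii).** Take $\varrho=r$, and let $m$ be the largest power of two not exceeding $\min\{D,\frac12E\log\kappa\}$. Then $K/4\le m\le K\le N$.

Let $U$ be the $m\times m$ Sylvester–Hadamard matrix. Its entries are $\pm1$, the matrix $U/\sqrt m$ is orthogonal, and each column is either all ones or has equally many entries of each sign. On the first $m$ coordinates, set

$$
W_B=\frac U{\sqrt m},\qquad v=\frac{\mathbf 1}{\sqrt m},\qquad \lambda_{dn}=\begin{cases}\lambda&U_{nd}=1,\\2\lambda&U_{nd}=-1.\end{cases}
$$

Use the biases of Lemma 5 and feed $x_t=\mathbf e_d$ on $I_d$. The steps are those of the lemma, and $h_T^{dn}=U_{nd}\phi_d(\lambda_{dn})/\sqrt m$. So $(h_Tv)_d$ equals either $\phi_d(\lambda)$ or $\frac12(\phi_d(\lambda)-\phi_d(2\lambda))$. By (12),

$$
L_{\rm scan}^\star\ge\frac{c_1\sqrt m}{2\lambda}\ge\frac{c_1\sqrt K}{4\lambda}.
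$$

Together with (11), this proves (5). □

**Proof of (iii).** For $D=1$, (11) suffices. Otherwise put $\eta=1/(2(1+r))$ and $\varrho=r\sqrt{1-\eta}\in[r-\frac12,r]$. Then $E/2\le P\le E$, and

$$
m:=\min\{D-1,\lfloor\tfrac12P\log\kappa\rfloor\}\ge K/8 .
$$

Set $W_B=\mathbf e_1\mathbf e_{m+1}^\top$ and $v=\mathbf e_1$. Use the biases of Lemma 5 and feed $\sqrt{1-\eta}\,\mathbf e_d+\sqrt\eta\,\mathbf e_{m+1}$ on $I_d$. Then $h_T^{d1}=\sqrt{\eta(1-\eta)}\,\phi_d(\lambda)$ for $d\le m$. By (12),

$$
L_{\rm scan}^\star\ge\frac{c_1}{\lambda}\sqrt{\frac K{32(1+r)}}.
$$

Combining this with (11) gives the stated lower bound. For $r\le1$, we have $1\le(1+r)E\le2e$ and $K\asymp\min\{D,\log\kappa\}\ge\log2$, which gives (6). □

## D Proof of Theorem 3

We return to the original budgets. The upper bound follows from (4), since $\Pi$ is 1-Lipschitz. All constructions in this section have $W_\Delta=0$.

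For $y\ge0$, SiLU is increasing and at least $y/2$. For $y\ge2$, we have $\mathrm{SiLU}'(y)-1=(1-\sigma(y))(y\sigma(y)-1)\ge0$.

**Proof of (i).** Every step equals $\Delta=g(0)$. Put $k_j=\Delta e^{-\lambda\Delta j}$ and $A=\sum_{j\ge0}k_j>1/\lambda$.

*One block.* Take $W_\bullet=s_\bullet\mathbf e_1\mathbf e_1^\top$ for $\bullet\in\{B,C,\mathrm{out}\}$, and feed the constant input $\alpha\mathbf e_1$. As $t\to\infty$, the active cell tends to $s_BA\alpha^2$. At $\alpha=X$, the derivative of the output with respect to $\alpha$ tends to

$$
3GA\,\mathrm{SiLU}'(s_Bs_CAX^3)\ge3G/\lambda .
$$

The ratio of the sequence norms of the output and input derivatives has the same limit as $T\to\infty$. Hence $L^\star\ge3G/\lambda$.

*Many blocks.* Let $p=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $p'=(\mathbf e_1-\mathbf e_2)/\sqrt2$. Choose $0<\alpha<X$ with $A\alpha^3>X^3/\lambda$, so that also $A\alpha^2>X^2/\lambda$. Put

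$$
Y=\frac{s_Bs_CA\alpha^3}{\sqrt2}>2,\qquad \beta=\frac{\alpha}{\sqrt2\,\mathrm{SiLU}(Y)}\le\frac2{s_Bs_CA\alpha^2}\le s_{\rm out}.
$$

In every block, use

$$
W_B=s_B\mathbf e_1p^\top,\qquad W_C=s_C\mathbf e_1p^\top,\qquad W_{\rm out}=\beta pp^\top+s_{\rm out}p'p'^\top .
$$

Suppose the input is $\alpha_tp$, with $0\le\alpha_t\le\alpha$ and $\alpha_t\to\alpha$. Both active coordinates of $y_t$ equal

$$
Y_t=\frac{s_Bs_C}{\sqrt2}\,\alpha_t\sum_{j<t}k_j\alpha_{t-j}^2\in[0,Y],
$$

and $Y_t\to Y$. The output $\sqrt2\beta\,\mathrm{SiLU}(Y_t)\,p$ therefore has the same form as the input. Since $\alpha<X$, the projection is the identity near every such token.

A perturbation $\gamma_tp'$ with $\gamma_t\to\gamma_\infty$ leaves $B_t$ and $C_t$ unchanged. The derivative of the output in this direction is

$$
s_{\rm out}s_Bs_C\,\mathrm{SiLU}'(Y_t)\,\alpha_t\sum_{j<t}k_j\alpha_{t-j}\gamma_{t-j}\;p'\ \longrightarrow\ \Lambda\gamma_\infty p',
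$$

where $\Lambda=s_{\rm out}s_Bs_CA\alpha^2\,\mathrm{SiLU}'(Y)>G/\lambda$. Start from $\alpha_t\equiv\alpha$ and $\gamma_t\equiv1$, and apply this $Q$ times. The ratio of sequence norms tends to $\Lambda^Q$, so it exceeds $(G/\lambda)^Q$ at some finite length. □

**Proof of (ii).** Put

$$
m=\min\{\lfloor(D-2)/3\rfloor,\ N-1,\ \lfloor\log_2\kappa\rfloor\}\ge\tfrac17\min\{D,N,\log\kappa\}.
$$

Since $2^{m-1}\le\kappa/2\le\kappa-1$, Lemma 5 applies with $\varrho=0$.

Label $3m+2$ channels as $o$, $*$ and $d,d',d''$ for $1\le d\le m$. Label $m+1$ states as $0,\dots,m$. Define the projections by

$$
B^0=s_Bx^o,\qquad C^0=s_Cx^*,\qquad B^d=s_Bx^d,\qquad C^d=s_Cx^d .
$$

Channels $o,1,\dots,m$ have bias $\log w$, and hence step at least $\Delta_{\max}/6$ by (10). Channels $d'$ and $d''$ have the bias $b_d$ of Lemma 5. All rates are $\lambda$, except that $\lambda_{d''0}=2\lambda$. Set

$$
W_{\rm out}=\frac{s_{\rm out}}{\sqrt3}\Big[\mathbf e_o\mathbf e_o^\top+\sum_d(\mathbf e_d+\mathbf e_{d'}+\mathbf e_{d''})\mathbf e_d^\top\Big]+\frac{s_{\rm out}}{\sqrt{2m}}\,\mathbf e_*\sum_d(\mathbf e_{d'}-\mathbf e_{d''})^\top .
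$$

The rank-one terms have mutually orthogonal ranges and mutually orthogonal row spaces, so $\|W_{\rm out}\|=s_{\rm out}$. On $I_d$, feed the token $x_t=\frac X2(\mathbf e_o+\mathbf e_d+\mathbf e_{d'}+\mathbf e_{d''})$.

*The block reproduces this input.* On $I_d$, the readout selects column $d$ of the state, and that column is written only on $I_d$. Thus $y_t$ is supported on $o,d,d',d''$, with

$$
y_t^o=y_t^d\ge s_Bs_CX^3\Delta_{\max}/48,\qquad y_t^{d'}=y_t^{d''}.
$$

It follows that $f(x)_t$ is a positive multiple of $x_t$, of norm at least $GX\Delta_{\max}/(48\sqrt3)\ge X$. Zero tokens give zero outputs. Hence $\Pi f(x)=x$.

*The last token is amplified.* Cascade $Q$ copies of this block and vary only $x_T$, near $0$. By causality, all earlier input tokens of every block stay fixed. The Jacobian of the last output with respect to $x_T$ is therefore $J^Q$, where $J=\frac12W_{\rm out}h_TW_C$.

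Rows $d'$ and $d''$ of $h_T$ agree except in state $0$, where their difference is $\frac14s_BX^2(\phi_d(\lambda)-\phi_d(2\lambda))$. Consequently $\mathbf e_*^\top J=\Lambda\mathbf e_*^\top$, with

$$
\Lambda=\frac{G}{8\sqrt{2m}}\sum_{d=1}^m\big(\phi_d(\lambda)-\phi_d(2\lambda)\big)\ge\frac{c_1G\sqrt m}{8\sqrt2\,\lambda}.
$$

Thus $L_Q^\star\ge\|J^Q\|\ge\Lambda^Q$. The final claim follows from (6). □
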